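\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\UU{\mathbb{U}}
\def\II{\mathbf{I}}
\def\dd{{\rm d}}
\def\ve{\varepsilon}
\def\vt{\vartheta}
\def\tr{\operatorname{tr}}

\begin{document}
\title{Minimax Adaptive Kalman Filter for Systems with Arbitrary Unknown Initial Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multidimensional partially observed linear system with small noise in both equations is studied. Its coefficients depend on an unknown parameter, and the hidden initial value is either an unknown vector or a random vector with unknown density. One adaptive filter, which needs no learning interval, is proposed for both situations. For analytic coefficients its maximal risk over all initial values is within a constant factor of the minimax risk, at every time and every noise level, with no identifiability condition. At regular points the normalized error converges, with all moments, to a Gaussian process, and the filter attains the local asymptotic minimax bound. The exact minimax constant is also found for random initial values and, in the scalar model, for times tending to zero.
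\end{abstract}

\section{Introduction}

Let the observed process $X_t\in\RR^l$ and the hidden process $Y_t\in\RR^n$ satisfy
\begin{align}
\label{X}
\dd X_t&=f(\theta,t)Y_t\,\dd t+\ve\,\sigma(t)\,\dd W_t,\qquad X_0=0,\qquad 0\le t\le T,\\
\label{Y}
\dd Y_t&=a(\theta,t)Y_t\,\dd t+\ve\, b(\theta,t)\,\dd V_t,\qquad Y_0=y,
\end{align}
with independent Wiener processes $W,V$ and a known $\ve\in(0,1]$. Given $\vt=(y,\theta)$, the best estimate of $Y_t$ from $X^t=(X_s,\,s\le t)$ is the Kalman--Bucy filter $m(\vt,t)=\Ex_\vt(Y_t|X^t)$ \cite{KB61,LS}:
\begin{align*}
\dd m&=a\,m\,\dd t+\gamma f^\top(\sigma\sigma^\top)^{-1}\left[\dd X_t-f\,m\,\dd t\right],& m(\vt,0)&=y,\\
\gamma'&=a\gamma+\gamma a^\top-\gamma f^\top(\sigma\sigma^\top)^{-1}f\gamma+bb^\top,&\gamma(\theta,0)&=0.
\end{align*}
An adaptive filter is an approximation of $m(\vt,t)$ which uses $X^t$ but not $\vt$.

Parameter estimation for such systems is treated in \cite{Kut94}, and the extended Kalman filter with small noise in \cite{P91}. Kutoyants and Zhou \cite{KZ21} obtained an adaptive filter and a minimax lower bound for the scalar system with a \emph{known} initial value $y\neq0$. They also recall Khasminskii's observation that $\theta$ cannot be estimated consistently if $y=0$. Efficient adaptive filters for large samples are studied in \cite{KutOU,KutAR}.

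The closest work is Kutoyants \cite{Kut25}, where $y$ is unknown. It gives an efficient filter when $\theta$ is known. Its main result, Theorem~1, concerns the scalar system with $y$ in a bounded interval separated from zero and a one-dimensional parameter in $a$. Under identifiability and nondegeneracy conditions, the normalized error of a One-step filter has a Gaussian limit after a fixed learning period. As noted there, the underlying estimator is not efficient. For a Gaussian initial value the estimators of $\theta$ in \cite{Kut25} have Cauchy-type limits, and the lower bound and efficiency are left open. So is the multidimensional case.

We construct a different filter $m^\star_t$, defined for all $t>0$ and in any dimension, and prove the following.
\begin{enumerate}
\item For analytic coefficients the minimax risk over \emph{all} $y\in\RR^n$ and $\theta$ has exact order $\ve\kappa_t$, where $\kappa_t$ is a constant of the noise-free system. The filter attains this order for all $t$ and $\ve$. In the scalar model the order is $\ve/\sqrt t$, whether or not $\theta$ is identifiable (Theorem~\ref{T1}, Corollary~\ref{C1}).
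\item Under conditions weaker than those of \cite[Theorem 1]{Kut25}, the normalized error converges uniformly in time and with all moments, and the filter is asymptotically efficient (Theorem~\ref{T1}). The same limit is obtained from one minimization followed by recurrent equations (Proposition~\ref{P3}).
\item In the scalar model the filter is also efficient at times $t\to0$, where the minimax constant takes the successive values $1,4,9,\dots$ (Theorem~\ref{T2}).
\item For a random initial value with a density we find the exact asymptotic minimax risk. The filter attains it without knowing the density (Theorem~\ref{T3}). This settles the efficiency question of \cite{Kut25}.
\end{enumerate}

Several ingredients are known. The filter is the minimum energy estimator of Mortensen \cite{M68} (see \cite{DTA17} for unknown parameters), applied to a few Legendre coefficients of the observations. Such coefficients serve as a recurrent memory in \cite{G20}. The quantity $\ve\kappa_t$ is a modulus of continuity in the sense of Donoho and Liu \cite{DL91}. Identifiability is replaced by a Bernstein inequality for analytic families, of the kind studied in \cite{FN93,RY97,Y14}. The local lower bounds follow the method of H\'ajek and Le Cam \cite{IH81}.

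\section{Model of observations}

In \eqref{X}--\eqref{Y} the unknown parameter is $\vt=(y,\theta)\in\KK=\RR^n\times\Theta$, where $\Theta\subset\RR^d$ is a compact box with nonempty interior. The matrix $\sigma(t)$ is known, continuous and invertible. Replacing $\dd X$ by $\sigma^{-1}\dd X$ and $f$ by $\sigma^{-1}f$, we take $\sigma={\rm Id}$. A prime denotes the derivative in time and a dot the derivative in $\vt$. The norm of $L^2[0,t]$ is $\|\cdot\|_t$. Constants $c,C>0$ never depend on $\ve$ or $t$.

Let $\phi(\theta,s,t)$ and $\Phi(\theta,s,t)$ be the transition matrices from $s$ to $t$ of $a$ and of $a-\gamma f^\top f$. The noise-free state and signal are
$$
y_t(\vt)=\phi(\theta,0,t)\,y,\qquad S_\vt(t)=f(\theta,t)\,y_t(\vt).
$$
The following conditions are assumed throughout.
{\it
\begin{description}
\item[${\cal A}_1$.] The functions $f,f',a,b$ and their first derivatives in $\theta$ are continuous on $\Theta\times[0,T]$.
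\item[${\cal A}_2$.] If $\|S_\vt\|_t=0$ for some $t>0$, then $y=0$.
\end{description}
}
Condition ${\cal A}_2$ is observability for known $\theta$. By compactness it gives $\|S_\vt\|_t\ge c_t|y|$ with $c_t>0$.

The system is called \emph{analytic} if $f$ and $a$ are real analytic near $\Theta\times[0,T]$. The \emph{scalar model} is the case where $n=l=1$, the functions $f,b$ do not depend on $\theta$, and $f$ has no zeros. For $d=1$ this is the model of \cite[Theorem 1]{Kut25}.

Put $\tilde Y_t=\int_0^t\phi(\theta,s,t)b(\theta,s)\,\dd V_s$ and $\xi^\theta_t=W_t+\int_0^tf(\theta,s)\tilde Y_s\,\dd s$. Then
$$
Y_t=y_t(\vt)+\ve\tilde Y_t,\qquad \dd X_t=S_\vt(t)\,\dd t+\ve\,\dd\xi^\theta_t .
$$
We use the same $W,V$ for all $\vt$ and $\ve$. Integrals of $H^1$ functions against continuous paths are defined by parts. Introduce
$$
k_\theta[\dd x]_t=\int_0^t\Phi(\theta,s,t)\gamma(\theta,s)f(\theta,s)^\top\dd x_s,\qquad
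k_\theta[h]=k_\theta[h\,\dd s],\qquad U_\theta h=h-f\,k_\theta[h].
$$
The operator $x\mapsto k_\theta[\dd x]$ is bounded on $C[0,T]$ and norm continuous in $\theta$. The operator $U_\theta$ is the identity minus a Volterra operator, so it is invertible on $L^2[0,t]$. The Kalman--Bucy filter is
\begin{equation}
\label{m}
m(\vt,t)=y_t(\vt)+k_\theta[\dd X-S_\vt\,\dd s]_t .
\end{equation}
Under $\Pb_\vt$ it equals $y_t(\vt)+\ve k_\theta[\dd\xi^\theta]_t$, and the innovation $\bar W_t=\xi^\theta_t-\int_0^tf\,k_\theta[\dd\xi^\theta]\,\dd s$ is a Wiener process.

The laws of $X^t$ are equivalent. Take a second point $\tilde\vt$ and put $g=\ve^{-1}(S_{\tilde\vt}-S_\vt)$. By \eqref{m} and the likelihood ratio formula \cite{LS}, under $\Pb_\vt$,
\begin{align}
\label{dm}
\frac{m(\tilde\vt,t)-m(\vt,t)}{\ve}&=\frac{y_t(\tilde\vt)-y_t(\vt)}{\ve}-k_{\tilde\theta}[g]_t+(k_{\tilde\theta}-k_\theta)[\dd\xi^\theta]_t,\\
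\label{LR}
\ln\frac{\dd\Pb_{\tilde\vt}}{\dd\Pb_\vt}(X^t)&=\int_0^t\chi^\top\dd\bar W-\frac12\|\chi\|_t^2,
\end{align}
where $\chi=U_{\tilde\theta}\,g+\bigl(f(\tilde\theta,\cdot)k_{\tilde\theta}-f(\theta,\cdot)k_\theta\bigr)[\dd\xi^\theta]$. Accordingly we define, at the point $\vt$,
$$
D_t=\dot y_t-k_\theta[\dot S]_t,\qquad G=U_\theta\dot S,\qquad
\II^t=\int_0^tG_s^\top G_s\,\dd s,\qquad \Sigma_t(\vt)=D_t(\II^t)^+D_t^\top .
$$
Here $\II^t$ is the Fisher information of the whole interval $[0,t]$, and $(\II^t)^+$ is its Moore--Penrose inverse.

We also need the least squares form of the filter. For fixed $t$ and $v\in L^2[0,t]$ put
$$
M_\theta v(s)=\int_0^s\phi(\theta,r,s)b(\theta,r)v(r)\,\dd r,\qquad L_\theta v(s)=f(\theta,s)M_\theta v(s).
$$
Write $x(h)=\int_0^th^\top\dd x$ and omit $\theta$. The variables $\xi(h)$ have covariance operator $Q={\rm Id}+LL^*$. Since $\bar W(h)=\xi(U^*h)$, we have $UQU^*={\rm Id}$, that is, $Q^{-1}=U^*U$. Since $\tilde Y_t-k[\dd\xi]_t$ is orthogonal to all $\xi(h)$, we have $ML^*h(t)=k[Qh]_t$. The minimum below is attained at $\hat w=L^*Q^{-1}h$, and therefore
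\begin{equation}
\label{LSQ}
\min_w\left\{\|h-Lw\|_t^2+\|w\|_t^2\right\}=\|Uh\|_t^2,\qquad M\hat w(t)=k[h]_t .
\end{equation}

\subsection{Deterministic initial value}

\subsubsection{Unknown initial value}

Let $\theta$ be known for the moment, as in the first model of \cite{Kut25}. Then $m(\vt,t)=\Phi(\theta,0,t)y+k_\theta[\dd X]_t$ and the log-likelihood is quadratic in $y$. The MLE of $y$ has the law ${\cal N}(y,\ve^2({\bf J}^t)^{-1})$, where ${\bf J}^t$ is the block of $\II^t$ corresponding to $y$. This block depends only on $\theta$ and is invertible by ${\cal A}_2$. Substitution of the MLE gives an error with law ${\cal N}(0,\ve^2\Sigma_t^0(\theta))$, where
\begin{equation}
\label{S0}
\Sigma^0_t(\theta)=\Phi(\theta,0,t)({\bf J}^t)^{-1}\Phi(\theta,0,t)^\top .
\end{equation}

The local lower bounds, for known and for unknown $\theta$, come from one lemma. It is the H\'ajek--Le Cam bound with a random quantity to be estimated. For $p\ge1$ and $\lambda>0$ put $\ell_\lambda(x)=\min(|x|^p,\lambda)$ and $\Lambda={\cal N}(0,\lambda\,{\rm Id})$.

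\begin{lemma}
\label{L1}
Let $\Pb_{\ve,u}$, $|u|\le R_\ve\to\infty$, be equivalent probability measures and let $\psi_\ve(u)$ be random vectors. Suppose that for each $u$, in $\Pb_{\ve,0}$-probability,
$$
\ln\frac{\dd\Pb_{\ve,u}}{\dd\Pb_{\ve,0}}-u^\top\Delta_\ve+\frac12u^\top\II u\to0,\qquad \psi_\ve(u)\to Du,
$$
where $\Delta_\ve\sim{\cal N}(0,\II)$ under $\Pb_{\ve,0}$ and $\ker\II\subset\ker D$. Then for any statistics $\bar\psi_\ve$
$$
\liminf_{\ve\to0}\int_{|u|\le R_\ve}\Ex_{\ve,u}\,\ell_\lambda\bigl(\bar\psi_\ve-\psi_\ve(u)\bigr)\Lambda(\dd u)\ge
\Ex\,\ell_\lambda\bigl({\cal N}(0,D(\II+\lambda^{-1}{\rm Id})^{-1}D^\top)\bigr).
$$
As $\lambda\to\infty$, the right side tends to $\Ex|{\cal N}(0,D\II^+D^\top)|^p$.
\end{lemma}

\begin{proof}
Let $Z_\ve(u)$ be the likelihood ratio and $Z(u)=\exp(u^\top\Delta_\ve-u^\top\II u/2)$. Both have mean one, their difference tends to zero in probability, and the law of $Z(u)$ is fixed. Hence $\Ex_{\ve,0}|Z_\ve-Z|=2\Ex_{\ve,0}(Z-Z_\ve)_+\to0$. As $\ell_\lambda$ is bounded and Lipschitz, the integral equals
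$$
\Ex_{\ve,0}\int\ell_\lambda(\bar\psi_\ve-Du)Z(u)\Lambda(\dd u)+o(1).
$$
The measure $Z(u)\Lambda(\dd u)$ is a multiple of a Gaussian law with covariance $(\II+\lambda^{-1}{\rm Id})^{-1}$, and its mass has mean one. Anderson's inequality gives the bound. The last statement follows from $\ker\II\subset\ker D$.
\end{proof}

Let $\vt_\ve\to\vt_0$, with $\theta_0$ interior to $\Theta$, and let $\bar m_t$ be any estimator. Take $R_\ve=\ve^{-1/2}$ and
\begin{equation}
\label{loc}
\Pb_{\ve,u}=\Pb_{\vt_\ve+\ve u},\qquad
\psi_\ve(u)=\frac{m(\vt_\ve+\ve u,t)-m(\vt_\ve,t)}{\ve},\qquad
\bar\psi_\ve=\frac{\bar m_t-m(\vt_\ve,t)}{\ve}.
\end{equation}
By \eqref{dm} and \eqref{LR}, the two convergences in Lemma~\ref{L1} hold with $\II=\II^t$, $D=D_t$ and $\Delta_\ve=\int_0^tG^\top\dd\bar W$, the matrices being taken at $\vt_0$. If $u$ is restricted to the directions of $y$, the matrix $D\II^+D^\top$ becomes $\Sigma^0_t(\theta_0)$.

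\subsubsection{Unknown initial value and parameter}

Fix $t\in(0,T]$ and an integer $N\ge1$. Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $[0,t]$, and let $\Pi$ be the orthogonal projection of $L^2[0,t]$ on polynomials of degree less than $N$. Of the observations we keep only the polynomial
$$
\hat S=\sum_{j<N}e_j\int_0^te_j(s)\,\dd X_s .
$$
It is determined by the integrals $\int_0^ts^j\,\dd X_s$, $j<N$, which are updated recurrently. Let $(\vt^\star_t,v^\star_t)$ minimize
\begin{equation}
\label{E}
{\cal E}(\vt,v)=\|\hat S-\Pi(S_\vt+L_\theta v)\|_t^2+\|v\|_t^2,\qquad \vt\in\KK,\quad v\in L^2[0,t].
\end{equation}
The minimum in $v$ is the quadratic form of $\hat S-\Pi S_\vt$ with the $lN\times lN$ matrix $(\Pi Q_\theta\Pi)^{-1}$. The minimization in $y$ is a linear least squares problem, so only the search over $\Theta$ is nonlinear. We choose the lexicographically smallest minimizer $\vt^\star_t$, and an arbitrary fixed pair $(\vt,v)$ if the minimum is not attained.

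Introduce the norm
$$
\|h\|_{+,t}^2=\|h\|_t^2+\int_0^ts(t-s)|h'(s)|^2\,\dd s .
$$
The Legendre equation $-(s(t-s)e_j')'=j(j+1)e_j$ gives $\langle h,e_j\rangle_{+,t}=(1+j(j+1))\langle h,e_j\rangle_t$. Thus $\Pi$ is an orthogonal projection for this norm too. By Bessel's inequality and ${\cal A}_1$,
\begin{equation}
\label{Leg}
\|\Pi h\|_{+,t}\le\|h\|_{+,t},\qquad \|h-\Pi h\|_t\le N^{-1}\|h\|_{+,t},\qquad \|L_\theta v\|_{+,t}\le Ct\|v\|_t .
\end{equation}

For a continuous path $x$ with $x_0=0$ put $\beta_s=x_s-sx_t/t$. Then $x(h)=t^{-1}x_t^\top\int_0^th\,\dd s-\int_0^t\beta^\top h'\,\dd s$, and so
\begin{equation}
\label{zeta}
|x(h)|\le\zeta_t(x)\|h\|_{+,t},\qquad \zeta_t(x)^2=\frac{|x_t|^2}{t}+\int_0^t\frac{|\beta_s|^2}{s(t-s)}\,\dd s .
\end{equation}
For $x=\xi^\theta$ the variables $x_t,\beta_s$ are Gaussian. Since $Q_\theta$ is bounded, $\Ex|x_t|^2\le Ct$ and $\Ex|\beta_s|^2\le Cs(t-s)/t$. Minkowski's inequality now gives the first of the bounds
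\begin{equation}
\label{zeta2}
\sup_{t,\theta}\Ex\,\zeta_t(\xi^\theta)^p<\infty,\qquad
\sup_{\tau\le t\le T}\zeta_t(x)\le C_\tau[x],\qquad \sup_\theta\Ex[\xi^\theta]^p<\infty .
\end{equation}
Here $\tau>0$ and $[x]$ is the H\"older seminorm of order $1/4$ on $[0,T]$. The second bound follows from $|\beta_s|\le2[x]\min(s,t-s)^{1/4}$, and the third from Kolmogorov's criterion.

Let $\mu_t$ and $\kappa_t$ be the smallest constants (infinite if there are none) such that for all $\vt,\tilde\vt\in\KK$
$$
\|S_{\tilde\vt}-S_\vt\|_{+,t}\le\mu_t\|S_{\tilde\vt}-S_\vt\|_t,\qquad
|y_t(\tilde\vt)-y_t(\vt)|\le\kappa_t\|S_{\tilde\vt}-S_\vt\|_t .
$$
Neither inequality requires that the signal determine $\theta$. Clearly $\mu_t\ge1$, and comparison of $(y,\theta)$ with $(0,\theta)$ gives $\kappa_t\ge ct^{-1/2}$.

\begin{lemma}
\label{L2}
Let $\vt$ be the true value. Suppose that $\|S_{\tilde\vt}-S_\vt\|_{+,t}\le\mu\|S_{\tilde\vt}-S_\vt\|_t$ for all $\tilde\vt\in\KK$, and that $N\ge2\mu$. Then the minimum of \eqref{E} is attained and
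$$
\|S_{\vt_t^\star}-S_\vt\|_t+\|v^\star_t\|_t\le C\mu\,\ve\,\zeta_t(\xi^\theta),
$$
with $C$ independent of $\vt$, $\mu$ and $N$.
\end{lemma}

\begin{proof}
Put $g=S_{\tilde\vt}-S_\vt$ and $h=\Pi(g+L_{\tilde\theta}v)$. By \eqref{Leg},
$$
\|g\|_t\le2\|\Pi g\|_t\le2\|h\|_t+C\|v\|_t .
$$
By ${\cal A}_2$, the continuous function $\min_v{\cal E}(\tilde\vt,v)$ therefore tends to infinity with $|\tilde y|$, and it attains its minimum. Further,
\begin{equation}
\label{dE}
{\cal E}(\tilde\vt,v)-{\cal E}(\vt,0)=\|h\|_t^2+\|v\|_t^2-2\ve\,\xi^\theta(h).
\end{equation}
At the minimizer this is nonpositive. Hence, by \eqref{Leg} and \eqref{zeta},
$$
\|h\|_t^2+\|v\|_t^2\le2\ve\zeta_t\,(\mu\|g\|_t+C\|v\|_t)\le C\mu\ve\zeta_t\,(\|h\|_t+\|v\|_t),
$$
and the claim follows.
\end{proof}

The limit theorem needs a local condition. Write $\vt\sim\tilde\vt$ if the two points have the same initial value and the same functions $f,a,b$ on $[0,T]$. We call $\vt_0=(y_0,\theta_0)$ \emph{regular at time $\tau$} if $\theta_0$ is interior to $\Theta$ and there is a linear subspace $\UU\subset\RR^{n+d}$ with the following properties.
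{\it
\begin{description}
\item[${\cal B}_1$.] $\|\dot S_{\vt_0}u\|_\tau>0$ for all nonzero $u\in\UU$.
\item[${\cal B}_2$.] If $\|S_{\vt_i}-S_{\vt_0}\|_\tau\to0$, then $\vt_i\sim\vt_0+u_i$ for large $i$, with $u_i\in\UU$ and $u_i\to0$.
\end{description}
}
An identifiable interior point with nondegenerate Fisher information is regular, with $\UU=\RR^{n+d}$. Smaller subspaces allow redundant parameters.

\begin{lemma}
\label{L3}
Let $\vt_0$ be regular at time $\tau$. For all $\vt$ near $\vt_0$ and all $\tilde\vt\in\KK$,
\begin{equation}
\label{reg}
\|S_{\tilde\vt}-S_\vt\|_{C^1[0,T]}+\max_{s\le T}|y_s(\tilde\vt)-y_s(\vt)|\le C\|S_{\tilde\vt}-S_\vt\|_\tau .
\end{equation}
At $\vt_0$ we have $\dot S\,\UU=\dot S\,\RR^{n+d}$, and $\ker\II^t\subset\ker D_t$ for $t\ge\tau$.
\end{lemma}

\begin{proof}
By ${\cal A}_1$ and ${\cal B}_1$ there is a ball ${\mathbb B}$ of $\vt_0+\UU$, centered at $\vt_0$, on which
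\begin{equation}
\label{bil}
|\tilde\vt-\vt|\le C\|S_{\tilde\vt}-S_\vt\|_\tau .
\end{equation}
By ${\cal B}_2$ there is $\delta>0$ such that each point whose signal is within $2\delta$ of $S_{\vt_0}$ is equivalent to a point of ${\mathbb B}$. Let $\|S_\vt-S_{\vt_0}\|_\tau<\delta$. If $\|S_{\tilde\vt}-S_\vt\|_\tau<\delta$, then \eqref{reg} follows from \eqref{bil}. Otherwise its left side is at most $C(1+|\tilde y|)$, which is at most $C\|S_{\tilde\vt}-S_\vt\|_\tau$ by ${\cal A}_2$.

Take any $u\in\RR^{n+d}$. For small $r$ we have $\vt_0+ru\sim\vt_0+u_r\in{\mathbb B}$, and $u_r=O(r)$ by \eqref{bil}. A limit point $\bar u\in\UU$ of $u_r/r$ satisfies $\dot Su=\dot S\bar u$ and $\dot yu=\dot y\bar u$ on $[0,T]$. If $\II^tu=0$, then $\dot Su=0$ on $[0,t]$. Hence $\bar u=0$ and $D_tu=0$.
\end{proof}

We now verify these conditions, first for smooth and then for analytic coefficients.

\begin{proposition}
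\label{P1}
In the scalar model let the map $\theta\mapsto a(\theta,\cdot)|_{[0,\tau]}$ be one-to-one. If its derivative is injective at an interior point $\theta_0$, then $(y_0,\theta_0)$ is regular at time $\tau$ for every $y_0\ne0$, with $\UU=\RR^{1+d}$. If the derivative is injective everywhere on $\Theta$, then $\mu_t$ and $\kappa_t$ are bounded on $[\tau,T]$.
\end{proposition}

\begin{proof}
For $y\neq0$ the signal $S_\vt(s)=f(s)\,y\exp\int_0^sa(\theta,r)\,\dd r$ determines $y$ and $a(\theta,\cdot)$, and
\begin{equation}
\label{sc}
\dot S_\vt(s)\,(u_1,u_2)=S_\vt(s)\Bigl(\frac{u_1}{y}+\int_0^s\partial_\theta a(\theta,r)u_2\,\dd r\Bigr).
\end{equation}
This gives ${\cal B}_1$. A sequence as in ${\cal B}_2$ is bounded by ${\cal A}_2$, and its only limit point is $\vt_0$.

For the last claim, homogeneity and symmetry allow us to take $y=1$ and $|\tilde y|\le1$. It suffices to prove \eqref{bil} for such pairs. Suppose the ratio $\|S_{\tilde\vt}-S_\vt\|_\tau/|\tilde\vt-\vt|$ tends to zero along a sequence. Along a subsequence both points converge, and the limits coincide because they have the same signal. At this common limit $\dot S$ has a nontrivial kernel, contrary to \eqref{sc}.
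\end{proof}

The identifiability condition of \cite[Theorem 1]{Kut25} makes the above map one-to-one. Its Fisher information condition makes the derivative nonzero on $[0,\tau_*]$, where $\tau_*$ is the starting time of that filter. So every point covered by that theorem is regular at time $\tau_*$.

\begin{proposition}
\label{P2}
Let the system be analytic.
\begin{enumerate}
\item $\sup_{0<t\le T}\mu_t<\infty$.
\item If $f$ is free of $\theta$ and has rank $n$ for all $t$, then $\kappa_t\asymp t^{-1/2}$. If $f=(1,0,\dots,0)$ and $a$ is a companion matrix, so that $y_t=(S,S',\dots,S^{(n-1)})^\top$, then $\kappa_t\asymp t^{1/2-n}$.
\item In the scalar model, for Lebesgue almost every $\theta_0$, all points $(y_0,\theta_0)$ with $y_0\ne0$ are regular at every time $\tau>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a set definable if it is described by a first order formula in polynomials and functions analytic on compact boxes. Its dimension is the largest $q$ for which some coordinate projection to $\RR^q$ has interior points. We use three standard facts \cite{H73,DM96}.
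\begin{itemize}
\item Each point in the closure of a bounded definable set is the value at $r=0$ of an arc which is analytic for $|r|<1$ and lies in the set for $r>0$.
\item A nonempty definable set ${\mathbb D}$ satisfies $\dim(\bar{\mathbb D}\setminus{\mathbb D})<\dim{\mathbb D}$.
\item A definable set with empty interior has Lebesgue measure zero.
\end{itemize}

1. Let $F(z,x)$ be analytic near ${\mathbb L}\times[0,1]$, where ${\mathbb L}$ is a compact box. We claim that for some $B\ge1$
\begin{equation}
\label{Bern}
\max_x|\partial_xF(z,x)|\le B\max_x|F(z,x)|,\qquad z\in{\mathbb L}.
\end{equation}
Consider the definable set of $(z,\delta)\in{\mathbb L}\times(0,1]$ with $\max_x|F|<\delta\max_x|\partial_xF|$. If the claim fails, its closure contains a point with $\delta=0$. Take an analytic arc $(z(r),\delta(r))$ entering the set from that point. The function $F(z(r),x)$ is not identically zero, so it equals $r^qH(r,x)$ with $H$ analytic and $H(0,\cdot)\not\equiv0$. But $\max_x|H(r,x)|<\delta(r)\max_x|\partial_xH(r,x)|\to0$, a contradiction.

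By \eqref{Bern}, $|F|$ is at least half its maximum on an interval of length $1/(2B)$. So $\max_x|F|^2\le8B\int_0^1|F|^2\dd x$. Take $F=g(tx)$, with $g=S_{\tilde\vt}-S_\vt$ and $z=(y,\tilde y,\theta,\tilde\theta,t)$. By homogeneity $y,\tilde y$ may be restricted to a unit cube. Applying \eqref{Bern} to $F$ and to its derivatives in $x$, we obtain
\begin{equation}
\label{Mark}
\max_{s\le t}|g^{(i)}(s)|\le C_i\,t^{-i-1/2}\|g\|_t,\qquad i\ge0,\quad 0<t\le T .
\end{equation}
The case $i=1$ bounds $\mu_t$.

2. The upper bounds follow from \eqref{Mark}. For the lower bound in the companion case, compare $y=(0,\dots,0,1)^\top$ with $y=0$. Then $|y_t|\ge c$ and $|S(s)|\le Cs^{n-1}$.

3. Apply \eqref{Bern} to $F=a(\theta,Tx)-a(\tilde\theta,Tx)$ and take an integer $q>B$. If $F$ vanishes at the points $i/q$, then $\max|F|\le(B/q)\max|F|$, so $F\equiv0$. Thus the analytic map $A(\theta)=(a(\theta,iT/q))_{0\le i\le q}$ determines $a(\theta,\cdot)$.

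Let $\varrho$ be the maximal rank of the derivative of $A$. It is attained on an open set of full measure. By Sard's theorem $\dim A(\Theta)\le\varrho$, and the image of each box with interior points has dimension $\varrho$. For a box ${\mathbb L}\subset\Theta$ with rational vertices put ${\mathbb D}=A(\Theta)\setminus A({\mathbb L})$. The set $\bar{\mathbb D}\setminus{\mathbb D}$ is empty or has dimension less than $\varrho$. Its preimage under $A$ therefore has empty interior, and so has measure zero.

Let $\theta_0$ be an interior point of rank $\varrho$ outside these countably many preimages. If $\theta_0\in{\mathbb L}$, then $A(\theta_0)\notin\bar{\mathbb D}$. Hence $A(\theta_i)\to A(\theta_0)$ implies $A(\theta_i)=A(\tilde\theta_i)$ for some $\tilde\theta_i\to\theta_0$. By the constant rank theorem we may take $\tilde\theta_i\in\theta_0+{\mathbb H}$ for large $i$, where ${\mathbb H}$ is a complement of $\ker\partial_\theta A(\theta_0)$.

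Put $\UU=\RR\times{\mathbb H}$. Condition ${\cal B}_1$ follows from \eqref{sc} and analyticity in time. If $\|S_{\vt_i}-S_{\vt_0}\|_\tau\to0$, the sequence $\vt_i$ is bounded, and by analyticity each limit point is equivalent to $\vt_0$. So the initial values converge to $y_0$ and $A(\theta_i)\to A(\theta_0)$. This gives ${\cal B}_2$.
\end{proof}

\subsubsection{Adaptive filter}

The adaptive filter is the end point of the fitted trajectory:
\begin{equation}
\label{filter}
m^\star_t=y_t(\vt^\star_t)+M_{\theta_t^\star}v^\star_t(t),\qquad 0<t\le T .
\end{equation}
Below $\bar m_t$ denotes an arbitrary estimator based on $X^t$.

\begin{theorem}
\label{T1}
Let ${\cal A}_1,{\cal A}_2$ hold and let $p\ge1$.
\begin{enumerate}
\item For all $t\in(0,T]$, all $\ve$ and every $\bar m_t$,
\begin{equation}
\label{low}
\sup_{\vt\in\KK}\bigl(\Ex_\vt|\bar m_t-m(\vt,t)|^p\bigr)^{1/p}\ge c\,\kappa_t\,\ve .
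\end{equation}
If $N\ge2\mu_t$, then, with $C$ independent of $N$,
\begin{equation}
\label{up}
\sup_{\vt\in\KK}\bigl(\Ex_\vt|m^\star_t-m(\vt,t)|^p\bigr)^{1/p}\le C\mu_t\,\kappa_t\,\ve .
\end{equation}
\item Let $\vt_0$ be regular at time $\tau$, and let $N=N_\ve\to\infty$ at any rate as $\ve\to0$. For any true values $\vt_\ve\to\vt_0$,
\begin{equation}
\label{lim}
\Ex\sup_{\tau\le t\le T}\Bigl|\frac{m^\star_t-m(\vt_\ve,t)}{\ve}-\eta_t\Bigr|^p\longrightarrow0,\qquad
\eta_t=D_t(\II^t)^+\int_0^tG_s^\top\dd\bar W_s .
\end{equation}
Here $D,G,\II,\bar W$ are taken at $\vt_0$, so that $\eta_t\sim{\cal N}(0,\Sigma_t(\vt_0))$.
\item Under the conditions of part 2, for $t\in[\tau,T]$ and every $\bar m_t$,
$$
\lim_{\nu\to0}\liminf_{\ve\to0}\sup_{|\vt-\vt_0|\le\nu}\ve^{-p}\,\Ex_\vt|\bar m_t-m(\vt,t)|^p\ge\Ex|\eta_t|^p .
$$
For $m^\star_t$ equality holds, also with $\limsup$ in place of $\liminf$.
\end{enumerate}
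\end{theorem}

\begin{proof}
1. By \eqref{m} and \eqref{filter},
\begin{equation}
\label{err}
|m^\star_t-m(\vt,t)|\le|y_t(\vt^\star_t)-y_t(\vt)|+C\sqrt t\,\|v_t^\star\|_t+\ve\,|k_\theta[\dd\xi^\theta]_t| .
\end{equation}
Lemma~\ref{L2}, \eqref{zeta2} and $\kappa_t\ge c$ give \eqref{up}.

If $\|S_{\tilde\vt}-S_\vt\|_t\le C\ve$, then by \eqref{LR} the Kullback--Leibler divergence $K$ of the two laws is bounded by a constant. Hence $\int\min(\dd\Pb_\vt,\dd\Pb_{\tilde\vt})\ge e^{-K}/2\ge c$ \cite[Lemma 2.6]{T09}. Put $\rho=\sup_\vt\Ex_\vt|\bar m_t-m(\vt,t)|$. For the points $(0,\theta)$ and $(\ve e,\theta)$ with $|e|=1$, the filters differ by the nonrandom vector $\ve\Phi(\theta,0,t)e$. So $\rho\ge c\ve$.

Next let $0<\kappa<\kappa_t$. There is a pair with $|y_t(\tilde\vt)-y_t(\vt)|>\kappa\|S_{\tilde\vt}-S_\vt\|_t$. Multiply both initial values by one factor so that the left side equals $\kappa\ve$. Then $\|S_{\tilde\vt}-S_\vt\|_t<\ve$. Since $\Ex_\vt|\bar m_t-y_t(\vt)|\le\rho+C\ve$ for all $\vt$, we get $\rho+C\ve\ge c\kappa\ve$. Together with $\rho\ge c\ve$ this proves \eqref{low}.

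2. Passing to equivalent points, we may assume $\vt_\ve\in\vt_0+\UU$. By \eqref{reg}, Lemma~\ref{L2} applies for small $\ve$ with one $\mu$ for all $t\ge\tau$. Therefore
\begin{equation}
\label{tight}
\sup_{\tau\le t\le T}\bigl(\|S_{\vt_t^\star}-S_{\vt_\ve}\|_t+\|v_t^\star\|_t\bigr)\le C\ve\,[\xi^{\theta_\ve}] .
\end{equation}
By \eqref{reg} and \eqref{err}, the supremum in \eqref{lim} is bounded in every $L^p$. It remains to show that it tends to zero in probability.

For $z=(u,w)\in\UU\times L^2[0,t]$ write $|z|^2=|u|^2+\|w\|_t^2$. By \eqref{tight}, ${\cal B}_2$ and \eqref{bil}, with probability tending to one we have, for all $t\ge\tau$,
$$
\vt^\star_t\sim\vt_\ve+\ve u_t^\star,\qquad v_t^\star=\ve w_t^\star,\qquad |z_t^\star|\le C[\xi^{\theta_\ve}],\qquad z_t^\star=(u_t^\star,w_t^\star).
$$
Let $u_2$ be the $\theta$-component of $u$, and put
$$
h_\ve=\Pi\Bigl(\frac{S_{\vt_\ve+\ve u}-S_{\vt_\ve}}{\ve}+L_{\theta_\ve+\ve u_2}w\Bigr),\qquad h=\dot S_{\vt_0}u+L_{\theta_0}w .
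$$
By \eqref{dE}, $z_t^\star$ minimizes the first of the functions
$$
\Psi_\ve(z)=\|h_\ve\|_t^2+\|w\|_t^2-2\xi^{\theta_\ve}(h_\ve),\qquad
\Psi(z)=\|h\|_t^2+\|w\|_t^2-2\xi^{\theta_0}(h).
$$

Fix $R$. All $z$ with $|z|\le R$ are admissible for small $\ve$. By ${\cal A}_1$, \eqref{Leg} and $N\to\infty$, uniformly in $t\ge\tau$ and $|z|\le R$,
$$
\|h_\ve\|_{+,t}+\|h\|_{+,t}\le CR,\qquad \|h_\ve-h\|_t\to0 .
$$
For any smooth path $x$ with $x_0=0$, \eqref{zeta} and \eqref{zeta2} give
$$
|\xi^{\theta_\ve}(h_\ve)-\xi^{\theta_0}(h)|\le CR\,[\xi^{\theta_\ve}-\xi^{\theta_0}]+CR\,[\xi^{\theta_0}-x]+\|x'\|_T\,\|h_\ve-h\|_t .
$$
The first term tends to zero in probability. The second is made arbitrarily small by the choice of $x$, because $\xi^{\theta_0}$ is almost surely H\"older of order $1/3$. So $\sup_{t\ge\tau}\sup_{|z|\le R}|\Psi_\ve-\Psi|\to0$ in probability.

By ${\cal B}_1$, $c|u|\le\|h\|_t+C\|w\|_t$. Hence the quadratic part of $\Psi$ is at least $c|z|^2$, and its minimizer $\hat z_t=(\hat u_t,\hat w_t)$ satisfies $|\hat z_t|\le C[\xi^{\theta_0}]$. When both minimizers lie in the ball of radius $R$,
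$$
c|z_t^\star-\hat z_t|^2\le\Psi(z_t^\star)-\Psi(\hat z_t)\le2\sup_{|z|\le R}|\Psi_\ve-\Psi| .
$$
Thus $\sup_{t\ge\tau}|z_t^\star-\hat z_t|\to0$ in probability. Omitting $\vt_0$ from the notation, we obtain, uniformly in $t\ge\tau$ and in probability,
\begin{equation}
\label{pre}
\ve^{-1}\bigl(m^\star_t-m(\vt_\ve,t)\bigr)\longrightarrow\dot y_t\hat u_t+M\hat w_t(t)-k[\dd\xi]_t .
\end{equation}

Both the right side and $\eta_t$ are linear functions of the path $\xi$, continuous in the uniform norm. It suffices to compare them for a smooth path, where $\bar W'=U\xi'$ and
$$
\Psi(z)+\|\xi'\|_t^2=\|\xi'-\dot Su-Lw\|_t^2+\|w\|_t^2 .
$$
By \eqref{LSQ}, $\hat u_t$ minimizes $\|\bar W'-Gu\|_t$ over $\UU$, and $M\hat w_t(t)=k[\xi'-\dot S\hat u_t]_t$. So the right side of \eqref{pre} is $D_t\hat u_t$. By Lemma~\ref{L3}, $\hat u_t$ is also a minimizer over $\RR^{n+d}$. It therefore differs from $(\II^t)^+\int_0^tG^\top\dd\bar W$ by an element of $\ker\II^t\subset\ker D_t$. This proves \eqref{lim}.

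3. Apply Lemma~\ref{L1} to \eqref{loc} with $\vt_\ve=\vt_0$ and let $\lambda\to\infty$. This gives the lower bound. It is attained because \eqref{lim} holds along every sequence $\vt_\ve\to\vt_0$.
\end{proof}

Proposition~\ref{P2} now yields a statement with no identifiability or nondegeneracy assumption.

\begin{corollary}
\label{C1}
For an analytic system there is a fixed $N_0$ such that, for $N\ge N_0$, the filter $m^\star_t$ is minimax over $\KK$ up to a constant factor, simultaneously for all $t\in(0,T]$ and all $\ve$. The minimax risk is finite if and only if $\kappa_t<\infty$. In the analytic scalar model
$$
\sup_{y\in\RR,\ \theta\in\Theta}\Ex_\vt|m^\star_t-m(\vt,t)|^p\le C\bigl(\ve/\sqrt t\,\bigr)^p .
$$
If moreover $N_\ve\to\infty$, the filter in this model is asymptotically efficient for almost every $\theta_0$, all $y_0\neq0$ and all $t>0$.
\end{corollary}

\begin{remark}
Analyticity cannot be replaced here by $C^\infty$ smoothness and identifiability. In the scalar model take $f=1$, $T=1$ and $\Theta=[0,1]$. Let $a(\theta,t)=\exp(-1/(\theta+t-1))$ for $\theta+t>1$ and $a=0$ otherwise. The function $g=S_{(1,\theta)}-S_{(1,0)}$ is nondecreasing and vanishes on $[0,1-\theta]$, so $\|g\|_T\le\sqrt\theta\,g(T)$. Hence $\kappa_T=\infty$, and by \eqref{low} every filter has infinite maximal risk.
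\end{remark}

The filter of \cite{Kut25} requires one minimization and then runs recurrently. The efficient limit can be reached in the same way. Compute $\vt^\star_\tau$ and $m^\star_\tau$ once, and for $t\ge\tau$ put
\begin{align*}
\dd\check m_t&=a\,\check m_t\,\dd t+\gamma f^\top[\dd X_t-f\check m_t\,\dd t],&\check m_\tau&=m^\star_\tau,\\
\dd\Delta_t&=G_t^\top[\dd X_t-f\check m_t\,\dd t],&\Delta_\tau&=0,\\
m^\circ_t&=\check m_t+D_t(\II^t)^+\Delta_t .
\end{align*}
All coefficients are evaluated at $\vt^\star_\tau$. They are found from the Riccati equation and from
\begin{equation}
\label{ode}
D_t'=aD_t+\dot a\,y_t-\gamma f^\top G_t,\qquad G_t=fD_t+\dot f\,y_t,\qquad D_0=({\rm Id},0).
\end{equation}

\begin{proposition}
\label{P3}
Suppose that distinct points of $\KK$ are not equivalent, that the true value $\vt_0$ is regular at time $\tau$ with $\UU=\RR^{n+d}$, and that $N_\ve\to\infty$. Then $\ve^{-1}(m^\circ_t-m(\vt_0,t))\to\eta_t$ in probability, uniformly on $[\tau,T]$.
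\end{proposition}

\begin{proof}
Here $\hat u_t=(\II^t)^{-1}\int_0^tG^\top\dd\bar W$. Put $m=m(\vt_0,t)$ and $\delta_t=\ve^{-1}(\check m_t-m)$. The preceding proof gives $\ve^{-1}(\vt^\star_\tau-\vt_0)\to\hat u_\tau$ and $\delta_\tau\to D_\tau\hat u_\tau$. Mark the coefficients at $\vt_\tau^\star$ by a check and put $\chi=\check f\delta+\ve^{-1}(\check f-f)m$. Then $\dd X-\check f\check m\,\dd t=\ve(\dd\bar W-\chi\,\dd t)$ and
$$
\dd\delta=\bigl[\check a\delta+\ve^{-1}(\check a-a)m-\check\gamma\check f^\top\chi\bigr]\dd t+(\check\gamma\check f^\top-\gamma f^\top)\,\dd\bar W .
$$
The stochastic integral tends to zero. Comparison with \eqref{ode} and Gr\"onwall's lemma give $\delta_t\to D_t\hat u_\tau$ and $\chi_t\to G_t\hat u_\tau$, uniformly in probability. Consequently
$$
\ve^{-1}\Delta_t\to\int_\tau^tG^\top\dd\bar W-(\II^t-\II^\tau)\hat u_\tau=\II^t(\hat u_t-\hat u_\tau),
$$
and the normalized error of $m^\circ_t$ tends to $D_t\hat u_t=\eta_t$.
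\end{proof}

\subsubsection{Small times}

We turn to times $t=t_\ve\to0$, at which $\theta$ need not yet be estimable. Consider the analytic scalar model under the condition
{\it
\begin{description}
\item[${\cal C}$.] The map $\theta\mapsto\bigl(a(\theta,0),a'(\theta,0),\dots,a^{(d-1)}(\theta,0)\bigr)$ is one-to-one on $\Theta$ and has nonsingular Jacobian.
\end{description}
}
It holds, for example, if $a$ is a polynomial in $t$ with coefficient vector $\theta$.

\begin{theorem}
\label{T2}
Let ${\cal C}$ hold, let $y_0\ne0$, let $\theta_0$ be interior, and let $N_\ve\to\infty$. Fix $j\in\{1,\dots,d+1\}$. Suppose that $t\to0$, that $\ve^{-2}t^{2j-1}\to\infty$ and, if $j\le d$, that $\ve^{-2}t^{2j+1}\to0$. Then for every $\bar m_t$
$$
\lim_{\nu\to0}\liminf_{\ve\to0}\sup_{|\vt-\vt_0|\le\nu}\frac{t f(0)^2}{\ve^2}\,\Ex_\vt|\bar m_t-m(\vt,t)|^2\ge j^2 .
$$
For $m^\star_t$ equality holds, also with $\limsup$ in place of $\liminf$.
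\end{theorem}

\begin{proof}
Let $\alpha_0(\vt),\dots,\alpha_d(\vt)$ be the first Taylor coefficients of $S_\vt$ at zero, and let $\KK_0=\{|y-y_0|\le|y_0|/2\}\times\Theta$. These coefficients are related to $y,a(\theta,0),\dots,a^{(d-1)}(\theta,0)$ by an invertible triangular transformation. So $\alpha$ is an injective immersion of the compact box $\KK_0$. Hence it is bi-Lipschitz, and its image contains a neighborhood of $\alpha(\vt_0)$.

Let the true values $\vt_\ve$ tend to $\vt_0$. For $\vt\in\KK_0$ put
$$
u_i=\ve^{-1}t^{i+1/2}\bigl(\alpha_i(\vt)-\alpha_i(\vt_\ve)\bigr),\qquad q_u(s)=t^{-1/2}\sum_{i=0}^du_i(s/t)^i .
$$
By Taylor's formula the remainder $r=\ve^{-1}(S_\vt-S_{\vt_\ve})-q_u$ satisfies
\begin{equation}
\label{Tay}
\sqrt t\,\max_{[0,t]}\,(|r|+t|r'|)\le C\ve^{-1}t^{d+3/2}|\vt-\vt_\ve|\le Ct|u| .
\end{equation}
The coordinates $u_i$ with $i\ge j$ tend to zero uniformly on $\KK_0$. On the other hand, for small $\ve$ every bounded subset of ${\mathbb V}=\{u:u_i=0\text{ for }i\ge j\}$ is realized by points $\vt(u)$, which tend to $\vt_0$.

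By Lemma~\ref{L2} and \eqref{Mark}, the initial value is estimated with error $O_P(\ve/\sqrt t)=o_P(1)$. So $\vt_t^\star\in\KK_0$ with probability tending to one. Since $\|q_u\|_t\asymp|u|$, Lemma~\ref{L2} and \eqref{Tay} show that its coordinates $u^\star$ and $w^\star=v_t^\star/\ve$ are bounded in probability. By \eqref{Leg}, \eqref{zeta} and \eqref{Tay}, the difference \eqref{dE} with $v=\ve w$, divided by $\ve^2$, equals
$$
\|q_u\|_t^2+\|w\|_t^2-2W(q_u)+o_P(1)
$$
uniformly on bounded sets. By strong convexity, as in the proof of Theorem~\ref{T1}, $u^\star$ differs by $o_P(1)$ from the minimizer $\hat u$ over ${\mathbb V}$. This minimizer is given by $q_{\hat u}=\sum_{i<j}W(e_i)e_i$. The last two terms of \eqref{err} are $O_P(\ve)$, and $\sqrt t\,e_i(t)=\sqrt{2i+1}$. Therefore
$$
\frac{\sqrt t\,f(t)}{\ve}\bigl(m_t^\star-m(\vt_\ve,t)\bigr)=\sqrt t\,q_{u^\star}(t)+o_P(1)=\sum_{i<j}\sqrt{2i+1}\,W(e_i)+o_P(1).
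$$
The sum has the law ${\cal N}(0,j^2)$. The second moments converge by Corollary~\ref{C1}.

For the lower bound take $\vt_\ve=\vt_0$ and the points $\vt(u)$ with $u\in{\mathbb V}$, $|u|\le R_\ve$, where $R_\ve\to\infty$ slowly. In \eqref{LR} we have $\Ex\|\chi-q_u\|_t^2\to0$. By \eqref{dm}, $\sqrt t f(t)\ve^{-1}(m(\vt(u),t)-m(\vt_0,t))\to\sum_iu_i$. Lemma~\ref{L1} applies with $u^\top\II u=\|q_u\|_t^2$ and $Du=\sqrt t\,q_u(t)=\sum_iu_i$, neither of which depends on $t$. In the Legendre basis $D\II^{-1}D^\top=\sum_{i<j}(2i+1)=j^2$.
\end{proof}

For $d=1$ the constant is $1$ when $\ve^2\ll t\ll\ve^{2/3}$, and $4$ when $\ve^{2/3}\ll t\ll1$.

\subsection{Random initial value}

Let now $Y_0$ be independent of $W,V$, with a density $\pi$ and a finite mean. The quantity to be approximated is the optimal filter $m^\pi(\theta,t)=\Ex^\pi_\theta(Y_t|X^t)$. For Gaussian $\pi$ this is the Kalman--Bucy filter, and in general it is nonlinear.

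\subsubsection{Adaptive filter}

We use the same filter \eqref{filter}, which does not involve $\pi$. Its competitors $\bar m_t$ may depend on $\pi$. Small values of $Y_0$, which cause the heavy tails of the estimators of $\theta$ in \cite{Kut25}, are controlled by the uniform bound \eqref{up}. Put
$$
{\cal R}_t(\theta)=\int\tr\Sigma_t(y,\theta)\,\pi(y)\,\dd y-\tr\Sigma^0_t(\theta).
$$

\begin{theorem}
\label{T3}
Let $(y,\theta_0)$ be regular at time $t$ for $\pi$-almost every $y$. Then for every $\bar m_t$
$$
\lim_{\nu\to0}\liminf_{\ve\to0}\sup_{|\theta-\theta_0|\le\nu}\ve^{-2}\,\Ex^\pi_\theta|\bar m_t-m^\pi(\theta,t)|^2\ge{\cal R}_t(\theta_0).
$$
If $\mu_t,\kappa_t$ are finite and $N_\ve\to\infty$, then ${\cal R}_t(\theta_0)<\infty$ and $m_t^\star$ gives equality, also with $\limsup$ in place of $\liminf$.
\end{theorem}

\begin{proof}
The vector $m^\pi(\theta,t)$ is the conditional expectation of $m((Y_0,\theta),t)$ given $X^t$. Put
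$$
\rho_\ve(\vt)=\ve^{-2}\Ex_\vt|\bar m_t-m(\vt,t)|^2,\qquad
\rho^0_\ve(\theta)=\ve^{-2}\Ex_\theta^\pi|m^\pi(\theta,t)-m((Y_0,\theta),t)|^2 .
$$
Comparison with the estimator leading to \eqref{S0} gives $\rho^0_\ve(\theta)\le\tr\Sigma_t^0(\theta)$. By orthogonality,
\begin{equation}
\label{Pyth}
\ve^{-2}\,\Ex^\pi_\theta|\bar m_t-m^\pi(\theta,t)|^2=\int\rho_\ve(y,\theta)\pi(y)\,\dd y-\rho^0_\ve(\theta).
\end{equation}

Let $\rho_{\ve,\lambda}(\vt)=\Ex_\vt\ell_\lambda(\ve^{-1}(\bar m_t-m(\vt,t)))$ with $p=2$, so that $\rho_{\ve,\lambda}\le\min(\rho_\ve,\lambda)$. Let $\theta_\ve\to\theta_0$, and let $u=(u_1,u_2)$ range over $|u|\le\ve^{-1/2}$. Translations of $\pi$ are continuous in $L^1$, so
$$
\iint\rho_{\ve,\lambda}(y,\theta_\ve+\ve u_2)\,\pi(y)\,\dd y\,\Lambda(\dd u)
=\int\pi(y)\int\rho_{\ve,\lambda}\bigl((y,\theta_\ve)+\ve u\bigr)\Lambda(\dd u)\,\dd y+o(1).
$$
Apply Lemma~\ref{L1} and \eqref{loc} to the inner integral on the right. Then use Fatou's lemma, first as $\ve\to0$ and then as $\lambda\to\infty$. With $\theta_\ve=\theta_0$ we get, for each $\nu>0$,
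$$
\liminf_{\ve\to0}\sup_{|\theta-\theta_0|\le\nu}\int\rho_\ve(y,\theta)\pi(y)\,\dd y\ge\int\tr\Sigma_t(y,\theta_0)\pi(y)\,\dd y .
$$
The lower bound follows from \eqref{Pyth} and the continuity of $\Sigma^0_t$.

Repeat this argument with $u_2=0$, an arbitrary sequence $\theta_\ve\to\theta_0$, and $\bar m_t=m^\pi(\theta_\ve,t)$. It gives $\liminf\rho^0_\ve(\theta_\ve)\ge\tr\Sigma_t^0(\theta_0)$. Hence $\rho^0_\ve(\theta_\ve)\to\tr\Sigma_t^0(\theta_0)$; compare \cite{WV11} for limits of this type.

Finally take $\bar m_t=m^\star_t$. By \eqref{lim}, $\rho_\ve(y,\theta_\ve)\to\tr\Sigma_t(y,\theta_0)$ for $\pi$-almost every $y$. By \eqref{up}, $\rho_\ve\le C\mu_t^2\kappa_t^2$ on all of $\KK$ for small $\ve$. Dominated convergence shows that \eqref{Pyth} at $\theta=\theta_\ve$ tends to ${\cal R}_t(\theta_0)$.
\end{proof}

\subsubsection{Examples}

In the scalar model Propositions~\ref{P1} and~\ref{P2} give sufficient conditions for Theorem~\ref{T3}. There the $\theta$-columns of $D_t$ and $G=fD$ are proportional to $y$, and the first column is free of $y$. So $\Sigma_t(y,\theta)$ is the same for all $y\ne0$, and \emph{the asymptotic minimax risk does not depend on $\pi$}. If $\II^t$ is invertible, Jacobi's formula gives
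\begin{equation}
\label{Rsc}
{\cal R}_t(\theta)=\frac{1}{f(t)^2}\,\frac{\dd}{\dd t}\ln\frac{\det\II^t(1,\theta)}{{\bf J}^t(\theta)} .
\end{equation}

The third model of \cite{Kut25} has constant $f,\sigma,b>0$ and $a=\theta>0$. Proposition~\ref{P1} applies for every $\tau$, so Theorem~\ref{T3} holds for every interior $\theta_0$ and every $t>0$. Let first $\sigma=1$. The ratio in \eqref{Rsc} is the minimum of $u^\top\II^tu$ over $u=(u_1,1)$. By \eqref{LSQ} it equals
$$
\min_z\int_0^t\bigl[f^2z^2+b^{-2}(e^{\theta s}+\theta z-z')^2\bigr]\dd s .
$$
At the minimum, $q=b^{-2}(e^{\theta s}+\theta z-z')$ satisfies $q'+\theta q+f^2z=0$ and $q(0)=q(t)=0$. The minimal value is $\int_0^tq(s)e^{\theta s}\dd s$. With $r^2=\theta^2+b^2f^2$ we get $r^2q-q''=f^2e^{\theta s}$, whence
$$
b^2q(s)=e^{\theta s}-\frac{\sinh r(t-s)+e^{\theta t}\sinh rs}{\sinh rt}.
$$
We integrate and restore $\sigma$, so that $r^2=\theta^2+b^2f^2/\sigma^2$. The exact minimax constant for this model is
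$$
{\cal R}_t(\theta)=\frac{\sigma^2}{f^2}\left\{\theta+\frac{\dd}{\dd t}\ln\left[\frac{r^2+\theta^2}{\theta}\sinh\theta t-2r\,\frac{\cosh\theta t\,\cosh rt-1}{\sinh rt}\right]\right\}.
$$

The cancellation of the initial value, expected in \cite{Kut25} for that model, can fail in dimension two. Take $f={\rm diag}(1,\theta)$, $a={\rm diag}(\theta,0)$, $b=0$ and $\Theta=[1,2]$. For $y=(z_1,z_2)$ the signal is $S_\vt(s)=(z_1e^{\theta s},\theta z_2)$, and all interior points with $z_1\ne0$ are regular. The direction $u=(0,-z_2/\theta,1)$ gives
$$
\tr\Sigma_t(\vt)\ge\frac{|D_tu|^2}{\|Gu\|_t^2}\ge c\,\frac{z_2^2}{z_1^2}.
$$
For a nondegenerate Gaussian $\pi$ we obtain ${\cal R}_t=\infty$. By Theorem~\ref{T3}, no adaptive filter for this system has mean square error $O(\ve^2)$ locally uniformly in $\theta$.

\section{Discussion}

The preliminary estimator of $\theta$, singled out in \cite{Kut25} as the principal difficulty of extensions, is not needed for adaptive filtering. For analytic systems the signal $S_\vt$ is always estimated at rate $\ve$, and the constant $\kappa_t$ decides whether this accuracy passes to the hidden state. This is why the bounds remain valid at $y=0$ and for small $t$, where $\theta$ cannot be estimated.

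A fixed number of integrals of the observations gives the optimal order. Our proof of the exact constant in Theorem~\ref{T1} needs $N_\ve\to\infty$, though arbitrarily slowly. The minimization over $\Theta$ is in general not convex, and its numerical cost is not studied here. We have also not found the exact constant at nonregular points, or at the transition times $t\asymp\ve^{2/(2j+1)}$ of Theorem~\ref{T2}. In those cases Corollary~\ref{C1} still bounds the risk.

\begin{thebibliography}{99}

\bibitem{DL91} Donoho, D.L. and Liu, R.C. (1991) Geometrizing rates of convergence, III. {\it Ann. Statist.} 19, 668--701.

\bibitem{DM96} van den Dries, L. and Miller, C. (1996) Geometric categories and o-minimal structures. {\it Duke Math. J.} 84, 497--540.

\bibitem{DTA17} Dutra, D.A.A., Teixeira, B.O.S. and Aguirre, L.A. (2017) Joint maximum a posteriori state path and parameter estimation in stochastic differential equations. arXiv:1704.01670.

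\bibitem{FN93} Fefferman, C. and Narasimhan, R. (1993) Bernstein's inequality on algebraic curves. {\it Ann. Inst. Fourier} 43, 1319--1348.

\bibitem{G20} Gu, A., Dao, T., Ermon, S., Rudra, A. and R\'e, C. (2020) HiPPO: recurrent memory with optimal polynomial projections. {\it Adv. Neural Inf. Process. Syst.} 33.

\bibitem{H73} Hironaka, H. (1973) Subanalytic sets. In {\it Number Theory, Algebraic Geometry and Commutative Algebra}, Kinokuniya, Tokyo, 453--493.

\bibitem{IH81} Ibragimov, I.A. and Khasminskii, R.Z. (1981) {\it Statistical Estimation: Asymptotic Theory.} Springer, New York.

\bibitem{KB61} Kalman, R.E. and Bucy, R.S. (1961) New results in linear filtering and prediction theory. {\it J. Basic Eng.} 83, 95--108.

\bibitem{Kut94} Kutoyants, Yu.A. (1994) {\it Identification of Dynamical Systems with Small Noise.} Kluwer, Dordrecht.

\bibitem{KutOU} Kutoyants, Yu.A. (2023) Hidden ergodic Ornstein--Uhlenbeck process and adaptive filter. arXiv:2304.08857.

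\bibitem{KutAR} Kutoyants, Yu.A. (2023) Hidden AR process and adaptive Kalman filter. arXiv:2304.09531.

\bibitem{Kut25} Kutoyants, Yu.A. (2025) Adaptive Kalman filter for systems with unknown initial values. arXiv:2512.15810.

\bibitem{KZ21} Kutoyants, Yu.A. and Zhou, L. (2021) On parameter estimation of the hidden Gaussian process in perturbed SDE. {\it Electron. J. Stat.} 15; arXiv:1904.09750.

\bibitem{LS} Liptser, R.S. and Shiryaev, A.N. (2001) {\it Statistics of Random Processes, I. General Theory.} 2nd ed., Springer, Berlin.

\bibitem{M68} Mortensen, R.E. (1968) Maximum-likelihood recursive nonlinear filtering. {\it J. Optim. Theory Appl.} 2, 386--394.

\bibitem{P91} Picard, J. (1991) Efficiency of the extended Kalman filter for nonlinear systems with small noise. {\it SIAM J. Appl. Math.} 51, 843--885.

\bibitem{RY97} Roytwarf, N. and Yomdin, Y. (1997) Bernstein classes. {\it Ann. Inst. Fourier} 47, 825--858.

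\bibitem{T09} Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation.} Springer, New York.

\bibitem{WV11} Wu, Y. and Verd\'u, S. (2011) MMSE dimension. {\it IEEE Trans. Inform. Theory} 57, 4857--4879.

\bibitem{Y14} Yomdin, Y. (2014) Bautin ideals and Taylor domination. {\it Publ. Mat.} 58 (S1), 529--541.

\end{thebibliography}

\end{document}
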